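# Safe Interruptibility Against Byzantine Operators: An Exact Condition for Independent Learners in Finite Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When a human takes over one of several learning agents, the others may mistake the takeover for a feature of their environment. El Mhamdi, Guerraoui, Hendrikx and Maurer addressed this bias by assuming a perfect signal that announces every interruption. We determine exactly which signals suffice.

Our setting is an unknown finite communicating Markov game with a public state. The agents follow a common protocol, have no communication channel, and do not see each other's actions or rewards. The operator sees their intended actions and drives the interrupted agents as it likes. The agents can learn their uninterrupted rewards and transitions in every such game if and only if each agent's signal passes an explicit weighted majority test. Given a public random seed and conditionally independent rewards, the same test decides whether every learning algorithm can be made to follow the law of its uninterrupted run, up to arbitrarily small total variation.

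With no signal, the threshold on the conditional probability that a step is interrupted is exactly $1/2$, for any number $m\ge2$ of agents. Below it there is no residual bias. With fresh public randomness, accuracy $\eta$ then takes $\tilde O(\eta^{-2})$ samples, for a fixed game size and interruption rate. If instead each agent obeys independently with probability $\theta$, the exact condition is $(1-\theta)^{m-1}>1/2$. The impossibility results use games with large action sets.

## 1 Introduction

A learning agent is *safely interruptible* if a human can take control of it during training without changing what it learns. Orseau and Armstrong [17] formalized this for one agent. Later work treated faulty perception [3] and general modifications of actions [11].

El Mhamdi, Guerraoui, Hendrikx and Maurer [7] raised the problem for several agents, with the aim of resisting a *Byzantine* operator, whose interventions may be designed to mislead. They showed that *independent* Q-learners, who do not see each other's actions, are not safe. Their remedy is to tell every agent at every step whether anyone was interrupted, and to discard those steps.

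Their counterexample concerns one algorithm, while their remedy needs a perfect global monitor. This leaves open what the best algorithm can do with a noisy monitor, a partial one, or none.

### Example of a warehouse

Suppose that $m$ robots share a conveyor. Robot 1 receives a parcel with probability equal to the fraction of the other robots that feed the conveyor. The robots do not know this rule. At each step, with probability up to $\rho$, a worker takes over any robots he likes.

Robot 1 sees a contaminated sample, and filtering such a sample generally leaves an error of order $\rho$ [10]. The other robots know when they were taken over. One might hope that they could report it through the conveyor, much as players in a bandit problem communicate through collisions [4].

However, the worker can turn an intended success probability $p$ into any value in $[(1-\rho)p,\ (1-\rho)p+\rho]$. Once $\rho\ge 1/m$, these intervals overlap for any two joint actions that differ in one robot. If robot 2 signals while the rest hold still, the worker can cancel its signal.

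The true threshold is nevertheless $1/2$. To silence robot 2, the worker has to move some robot 3, which remembers being moved. Robots 2 and 3 can then signal together. Every cover-up creates a new witness, and there are only $m$ robots. We show that this argument works in every game, although the witnesses know neither the game nor what the others saw.

### Byzantine operators

Work on corrupted reinforcement learning usually accepts a loss that grows with the amount of corruption [13]. Lee and Panagou [12] aim at attack-free performance when the attacks are confined to a communication network. Sun and Wang [19] study hidden overwrites of actions. Their learner is centralized, never sees the executed actions, and targets the worst-case value. Our target is the uninterrupted game, and each agent sees its own part of what was executed.

Our question resembles the search for the weakest failure detector [5]. Comparing two explanations of the same observations is standard for arbitrarily varying channels [2, 6, 15], where feedback to the sender is known to help [1]. Our tree of witnesses recalls the recursive protocols for Byzantine agreement [18]. Signed weights are a known correction for noisy labels [16], and our faster protocol uses the idea of multilevel Monte Carlo [8].

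### Contributions

Theorem 1 gives a necessary and sufficient condition on the signals, called a *certificate*, for safe interruptibility in all games of our model.

With certificates, independent learners can estimate their rewards and transitions as functions of the *joint* action. For a fixed game size this takes polynomial time (Theorem 2). For $\{0,1\}$-valued certificates and with fresh public randomness, the dependence of the sample size on the accuracy is optimal up to logarithms (Theorem 3). With a public seed, any learning algorithm can then be protected, including one that uses neural networks (Theorem 4).

If an agent has no certificate, there are games in which the operator turns its rewards into pure noise (Theorem 5). Corollaries 1 and 2 give the thresholds without a signal, and identify the signals that suffice when obedience is arbitrarily close to 1.

Section 2 presents the model, and Section 3 states the characterization. Section 4 describes how the agents explore, and Section 5 how they decode their observations. Section 6 completes the characterization and derives the thresholds. Section 7 concludes. Theorem 3 is proved in the appendix.

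## 2 Model

There are $m\ge2$ agents, a finite state set $S$, finite action sets $A_i$ and a finite reward set $R$. We write $A=A_1\times\dots\times A_m$ and $[m]=\{1,\dots,m\}$. These sets are known, and all agents see the state.

A *game* $G$ gives, for each state $s$ and joint action $a$, a law $G(\cdot\mid s,a)$ for the next state $s'$ and the rewards $r_1,\dots,r_m$. The game is unknown. We assume that it is *communicating*: from any state, any other is reached with positive probability under some sequence of joint actions. We also assume that the rewards are independent given $(s,a,s')$. This holds for the deterministic rewards of [7] and is used only in Theorem 4.

The *local model* $G_i(\cdot\mid s,a)$ of agent $i$ is the law of $(s',r_i)$. It determines the agent's Q-values under every stationary joint policy.

In a *decentralized algorithm*, each agent acts on its own past observations and its own random bits. Any shared randomness will be mentioned explicitly.

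## 3 Interruptibility

### 3.1 Interruption schemes

Each agent has a finite set $\Phi_i$ of signals. An *interruption scheme* is a nonempty compact set $\mathcal P$ of laws for a pair $(J,\varphi)$. Here $J\subseteq[m]$ is the set of interrupted agents and $\varphi\in\prod_i\Phi_i$.

An agent knows whether it has itself been interrupted: there is a set $\Phi_i^0\subseteq\Phi_i$ such that $\varphi_i\in\Phi_i^0$ exactly when $i\notin J$. We say there is *no signal* when $\varphi_i$ is just this bit.

A step in state $s$ proceeds as follows.

1. Each agent $i$ chooses an *intended* action $x_i$.
2. The operator knows the game, the algorithms, the whole past and $x$. It chooses $P\in\mathcal P$ and a vector of commands $z\in A$, possibly at random.
3. A fresh pair $(J,\varphi)$ is drawn from $P$. The *executed* action $a$ has $a_i=z_i$ for $i\in J$, and $a_i=x_i$ otherwise.
4. A fresh outcome $(s',r)$ is drawn from $G(\cdot\mid s,a)$. Agent $i$ observes $(a_i,\varphi_i,r_i,s')$.

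Our positive results also hold, with the same proofs, if the commands are a function of $J$. Two schemes are of particular interest.

- **Full obedience with rate $\rho$.** There is no signal, and $\mathcal P$ contains all laws with $P(J\ne\emptyset)\le\rho$. Agents always obey. The restriction is on the operator's conditional probability of intervening at each step.
- **Independent obedience with probability $\theta$**, as in [7]. The operator presses the buttons of any set of agents. Each of them joins $J$ independently with probability $\theta$.

### 3.2 Safe interruptibility

The definition in [7] constrains one update at a time. As its authors observe, the operator may still affect which equilibrium is learned. We constrain the whole run, up to a small error. A similar requirement appears in offline evaluation [14].

Let $\Lambda$ be a decentralized learning algorithm designed for games without interruptions. A *wrapper* is a decentralized algorithm that acts in the interrupted system and supplies each agent's copy of $\Lambda$ with experiences. It may use a public random seed, which the operator knows in advance.

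**Definition 1.** A wrapper is *$\delta$-safe* if the following hold in every game on $(S,A,R)$ and against every operator.

1. Almost surely, it supplies infinitely many experiences to each agent.
2. The joint law of these $m$ infinite sequences is within total variation $\delta$ of their law when $\Lambda$ runs without interruptions.

The probability of any event of the run, such as convergence to a given equilibrium, is then preserved up to $\delta$.

**Definition 2.** A *certificate* for agent $i$, with *margin* $\kappa>0$, is a function $w:\Phi_i\to[-1,1]$ that vanishes outside $\Phi_i^0$ and satisfies, for every $P\in\mathcal P$,

$$
\mathbb E_P\big[w(\varphi_i)\mathbf 1_{J=\emptyset}\big]-\sum_{I\ne\emptyset}\Big|\mathbb E_P\big[w(\varphi_i)\mathbf 1_{J=I}\big]\Big|\ \ge\ \kappa. \tag{1}
$$

In words, the agent can weight the steps so that the uninterrupted ones outweigh the rest. For finite $\mathcal P$, finding a certificate is a linear program. The pruning rule of [7] is a $\{0,1\}$-valued weight for which the sum in (1) is zero.

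**Theorem 1.** For every interruption scheme, the following are equivalent.

- **(a)** Every agent has a certificate.
- **(b)** For all $S,A,R$ and $\eta,\delta>0$, some decentralized algorithm does the following in every game and against every operator. It halts almost surely, and with probability at least $1-\delta$ every agent outputs its local model with error at most $\eta$ in each entry.
- **(c)** For all $S,A,R$ and $\delta>0$, every learning algorithm has a $\delta$-safe wrapper.

Theorems 2 and 4 show that (a) implies (b) and (c). Theorem 5 shows that both fail without (a).

## 4 Exploration

In Sections 4 and 5, every agent has a certificate with margin $\kappa$. Note that (1) gives $\kappa\le P(J=\emptyset)$ for every $P\in\mathcal P$.

The protocol treats the states one after another. While it treats $s$, the steps taken in $s$ are *recorded*. In all other states, the agents intend uniformly random actions. Since the state is public, all agents agree on which steps are recorded.

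The recorded steps form *blocks* of $N$ steps, and the blocks are attached to the nodes of a tree.

**Witnesses.** A node $u$ carries a list of pairs $(j,t_j)$. The agents $j$ are distinct, and each $t_j$ is an earlier recorded step. These agents are the *witnesses* of $u$, and they form the set $\Delta(u)$. The *true testimony* at $u$ is

$$c(u)=(a_{t_j,j})_{j\in\Delta(u)},$$

the list of actions that they executed at those steps. Each witness knows its own entry. The root has no witnesses.

**Questions.** Write $\Delta=\Delta(u)$. A *testimony* is any element of $\prod_{j\in\Delta}A_j$. A *question* is a triple $q=(c^\circ,x,x')$, where $c^\circ$ is a testimony and $x,x'\in A$ agree outside $\Delta$. For a testimony $c$, define the joint action $q(c)$ by

$$
q(c)_j=\begin{cases}x'_j&\text{if } j\in\Delta\text{ and }c_j\ne c^\circ_j,\\ x_j&\text{otherwise.}\end{cases}
$$

Node $u$ has one block for each question $q$. Throughout this block the agents intend $q(c(u))$. Each agent can compute its own coordinate of this action.

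**Children.** Suppose $|\Delta|<m-1$. For each step $t$ in the blocks of $u$ and each $j\notin\Delta$, node $u$ has a child whose list is extended by $(j,t)$. The nodes are executed in a fixed breadth-first order.

The questions have the following property. Let $c'$ differ from $c(u)$ in every coordinate, and let $x,x'$ agree outside $\Delta$. Then the question $q=(c(u),x,x')$ satisfies

$$q(c(u))=x,\qquad q(c')=x'. \tag{2}$$

**Lemma 1.** The protocol records at most $|S|(m|A|^3N)^m$ steps. The expected wait for each is bounded by a constant that depends only on $G$ and $\kappa$.

*Proof.* A node has at most $|A|^3N$ steps and $m|A|^3N$ children, and the tree has $m$ levels. This gives the count.

At an unrecorded step, each joint action is executed with conditional probability at least $\kappa/|A|$. Let $p_{\min}$ be the smallest positive transition probability. Whatever the past, the treated state is reached within $|S|$ steps with probability at least $(\kappa p_{\min}/|A|)^{|S|}$. ∎

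## 5 From Independent Learners to Joint Action Learners

**Theorem 2.** Suppose that every agent has a certificate with margin $\kappa$, and let $\eta,\delta\in(0,1/2)$. Then the guarantee in Theorem 1(b) is achieved without shared randomness, and all agents halt at the same step. For fixed $m,S,A,R$ and signal sets, the number of recorded steps is

$$O\!\left(\Big(\frac{1}{\kappa^2\eta^2}\log\frac1{\kappa\eta\delta}\Big)^{m}\right),$$

and the computation is polynomial in this bound.

Fix an agent $i$ with certificate $w$, a state $s$ and an outcome $y\in S\times R$. The agent wants to estimate the function $f^*(a)=G_i(y\mid s,a)$. At each step $t$ recorded in $s$, it knows

$$W_t=w(\varphi_{t,i}),\qquad Y_t=\mathbf 1\{(s_{t+1},r_{t,i})=y\}.$$

Set $\varepsilon=\kappa\eta/5$. A *candidate* is a function $f:A\to[0,1]$ whose values are multiples of $1/\lceil2/\varepsilon\rceil$. Let $\bar f$ be a candidate with $\|\bar f-f^*\|_\infty\le\varepsilon/2$.

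### 5.1 Explanations

For a sequence $\alpha=(\alpha_t)$ of joint actions indexed by the steps of a block, put

$$\omega_\alpha(a)=\frac1N\sum_{t:\,\alpha_t=a}W_t,\qquad \lambda_\alpha(a)=\frac1N\sum_{t:\,\alpha_t=a}W_tY_t.$$

**Definition 3.** The sequence $\alpha$ *explains the block for $(f,x)$* if its $i$-th coordinates are the actions that agent $i$ executed, and

$$\omega_\alpha(x)-\sum_{a\ne x}|\omega_\alpha(a)|\ge\frac\kappa2, \tag{T1}$$

$$\sum_a\big|\lambda_\alpha(a)-\omega_\alpha(a)f(a)\big|\le\varepsilon. \tag{T2}$$

**Lemma 2.** For some $N=O(\varepsilon^{-2}\log\frac1{\varepsilon\delta})$, the following holds with probability at least $1-\delta$, simultaneously for all $i,s,y$. Every block is explained for $(\bar f,x)$ by its executed actions, where $x$ is its intended action.

*Proof.* Fix a block. Its intended action $x$ is determined before it starts. Let $\omega_t(a)$ be the expectation of $W_t\mathbf 1_{a_t=a}$ given the past and the operator's choices at step $t$.

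Given those choices, $a_t$ is a function of $J$, and it equals $x$ when $J=\emptyset$. So (1) and the triangle inequality give

$$\omega_t(x)-\sum_{a\ne x}|\omega_t(a)|\ge\kappa.$$

By concavity, the average of the $\omega_t$ over the block satisfies the same inequality.

For each $a$, both

$$W_t\mathbf 1_{a_t=a}-\omega_t(a)\qquad\text{and}\qquad W_t\mathbf 1_{a_t=a}\,(Y_t-f^*(a))$$

are martingale differences bounded by 2. By the Azuma–Hoeffding inequality, each of their block averages exceeds $\varepsilon/(2|A|)$ in absolute value with probability at most $2\exp(-N\varepsilon^2/(32|A|^2))$.

Suppose that none does. Then (T1) holds because $\varepsilon\le\kappa$. The left side of (T2) is at most $\varepsilon/2$ for $f^*$. It is therefore at most $\varepsilon$ for $\bar f$, because $\sum_a|\omega_\alpha(a)|\le1$.

By Lemma 1 and a union bound, it suffices that

$$4m|A||S|^2|R|\,(m|A|^3N)^m\exp\!\big(-N\varepsilon^2/(32|A|^2)\big)\le\delta.$$

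This holds for some $N$ of the stated order. ∎

### 5.2 Cross-examination

A wrong candidate may explain every block separately. The decoder therefore requires the explanation of a block to agree with what the witnesses do afterwards.

**Definition 4.** Let $u$ be a node with $i\notin\Delta(u)$. A testimony $c$ is *$f$-credible at $u$* if every block of $u$, with question $q$, has an explanation $\alpha$ for $(f,q(c))$ with the following property. For every step $t$ of the block and every $j\notin\Delta(u)\cup\{i\}$, the testimony $(c,\alpha_{t,j})$ is $f$-credible at the child $(j,t)$.

The definition is recursive, starting from the leaves, where no such $j$ exists. Agent $i$ outputs any candidate $f$ for which the empty testimony is $f$-credible at the root. If there is none, it outputs an arbitrary candidate.

**Lemma 3.** Suppose that the event of Lemma 2 holds. If a testimony $c'$ is $f$-credible at $u$ and differs from $c(u)$ in every coordinate, then $\|f-\bar f\|_\infty\le4\varepsilon/\kappa$.

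*Proof.* We use induction from the leaves. Write $\Delta=\Delta(u)$, and define

$$D=D_\Delta=\max\big\{|\bar f(x)-f(x')| : x,x'\text{ agree outside }\Delta\big\}. \tag{3}$$

Then $D\ge\|f-\bar f\|_\infty$. Choose $x,x'$ attaining the maximum, and consider the block given by (2). The executed sequence $(a_t)$ explains this block for $(\bar f,x)$. Credibility provides an explanation $\alpha$ for $(f,x')$.

*Case 1: there is a new witness.* Suppose that $\alpha_{t,j}\ne a_{t,j}$ for some step $t$ and some $j\notin\Delta$. Then $j\ne i$. The testimony $(c',\alpha_{t,j})$ is $f$-credible at the child $(j,t)$, and it is wrong in every coordinate. The induction hypothesis gives the conclusion. This case cannot occur at a leaf.

*Case 2: the two sequences agree outside $\Delta$.* From here on we use only (T1) and (T2), which both explanations satisfy. By symmetry we may therefore assume $\bar f(x)-f(x')=D$.

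Let $X$ be the set of joint actions that agree with $x$ outside $\Delta$. By (3), $x$ maximizes $\bar f$ on $X$, and $x'$ minimizes $f$ on $X$. Put

$$g=\bar f(x)-\min_X\bar f,\qquad g'=\max_X f-f(x').$$

Both are nonnegative, and

$$g+g'=D+\Big(\max_Xf-\min_X\bar f\Big)\le2D. \tag{4}$$

Let $\omega$ and $\omega'$ be the weights of $(a_t)$ and of $\alpha$. The two sequences lie in $X$ at exactly the same steps. Hence $\omega$ and $\omega'$ have the same total $M$ on $X$, and the two functions $\lambda$ also have equal totals on $X$. Applying (T2) twice gives

$$\sum_X\omega\bar f-\sum_X\omega'f\le2\varepsilon. \tag{5}$$

Let $p$ be the sum of the positive values of $\omega$ on $X\setminus\{x\}$. Define $p'$ in the same way from $\omega'$ and $x'$. By (T1),

$$M-2p=\omega(x)-\sum_{a\in X\setminus\{x\}}|\omega(a)|\ge\kappa/2,$$

and likewise for $p'$. Thus $0\le p,p'\le(M-\kappa/2)/2$.

On $X$ we have $0\le\bar f(x)-\bar f(a)\le g$ and $0\le f(a)-f(x')\le g'$. It follows that

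$$\sum_X\omega\bar f\ge M\bar f(x)-pg,\qquad \sum_X\omega'f\le Mf(x')+p'g'.$$

By (4), the left side of (5) is at least

$$MD-\frac{M-\kappa/2}{2}\cdot 2D=\frac{\kappa D}{2}.$$

Hence $D\le4\varepsilon/\kappa$. ∎

*Proof of Theorem 2.* Suppose that the event of Lemma 2 holds. By induction from the leaves, the true testimony is $\bar f$-credible at every node where $i$ is not a witness. So the decoder finds a credible candidate $f$.

At the root, the requirement of differing in every coordinate is vacuous. Lemma 3 therefore gives

$$\|f-f^*\|_\infty\le4\varepsilon/\kappa+\varepsilon/2\le\eta.$$

Lemmas 1 and 2 give termination and the number of recorded steps.

For the computation, there are $O(1/\varepsilon)^{|A|}$ candidates and at most $|A|$ testimonies per node. Process the tree from the leaves. In each block, the children determine a set of allowed values for each $\alpha_t$. Conditions (T1) and (T2) depend only on the counts of the triples $(\alpha_t,\varphi_{t,i},Y_t)$. There are at most $(N+1)^{2|A||\Phi_i|}$ count vectors, and dynamic programming along the block finds all the attainable ones. ∎

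### 5.3 A near-optimal rate

A *beacon* publishes fresh random bits to everyone, including the operator. Nobody knows them before publication.

**Theorem 3.** Suppose that every agent has a $\{0,1\}$-valued certificate with margin $\kappa$, and that a beacon is available. Fix $m,S,A,R$ and $\kappa$, and let $\eta,\delta\in(0,1/2)$. Then the guarantee in Theorem 1(b) can be achieved with

$$O\!\left(\eta^{-2}\log^{2m}\frac1{\eta\delta}\right)$$

recorded steps.

When there is no signal, certificates can always be taken $\{0,1\}$-valued. Even without an operator, estimating a Bernoulli reward takes $\Omega(\eta^{-2})$ samples at any fixed confidence above $1/2$. So an operator who takes over 49% of the steps changes the dependence on $\eta$ only by logarithmic factors.

## 6 Independent Learners

### 6.1 Learners with a certificate

**Theorem 4.** If every agent has a certificate, then every learning algorithm $\Lambda$ has a $\delta$-safe wrapper, for every $\delta\in(0,1)$.

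*Proof.* The wrapper maintains a virtual run of $\Lambda$, starting from the real initial state. Let $n=|S||R|$, $\delta_k=\delta/(4k^2)$ and $\eta_k=\delta_k/(6mn^2)$. Identify each $A_i$ with a cyclic group.

At virtual step $k\ge1$, the copy of $\Lambda$ held by agent $i$ chooses an action $b_i$. The agents then run Theorem 2 with parameters $(\eta_k,\delta_k)$, each agent renaming its actions by $a_i\mapsto a_i-b_i$. Conditionally on the past, the renamed system is a game with the same interruption scheme, so the theorem applies. The estimate at the joint action named $0$ gives agent $i$ an estimate of $G_i(\cdot\mid s,b)$ for every $s$. It does not need to know the other coordinates of $b$.

Order $S$ and $R$. Given a table $H$ on $S\times R$ and numbers $U,V\in[0,1]$, select the first $s'$, and then the first $r$, such that

$$\sum_{s''\le s'}\sum_{r'}H(s'',r')\ge U,\qquad \sum_{r'\le r}H(s',r')\ge V\sum_{r'}H(s',r'). \tag{6}$$

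Take the last element if none qualifies. Agent $i$ applies this rule to its estimate at its virtual state, using a public uniform variable $U_k$ and a private one $V_{k,i}$. It feeds the result to $\Lambda$. Each virtual step ends almost surely.

Define an *ideal run* from the same variables $U_k,V_{k,i}$ and the same random bits of $\Lambda$, but with the exact tables. Since rewards are conditionally independent, the ideal run has the uninterrupted law.

Call step $k$ of the ideal run a *near miss* in either of two cases:

- $U_k$ is within $n\eta_k$ of one of the sums in the first inequality of (6);
- at the selected $s'$, the two sides of the second inequality are within $2n\eta_k$, for some $i$ and $r$.

The first case has probability at most $2|S|n\eta_k$. Given a selected $s'$ of probability $p(s')$, the second has probability at most $4m|R|n\eta_k/p(s')$. Averaging over $s'$, a near miss has probability at most $6mn^2\eta_k=\delta_k$. These events do not involve the operator.

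If there is no near miss and no estimate fails, induction on $k$ shows that the virtual and ideal runs coincide. They therefore differ with probability at most $2\sum_k\delta_k<\delta$. ∎

If the transitions are known to be deterministic, one can take $U_k=1/2$ and omit the public seed.

### 6.2 Learners without a certificate

**Theorem 5.** Suppose that agent $i$ has no certificate. Then there are two one-state games $G^+$ and $G^-$ with deterministic rewards, and an operator, with the following properties.

1. Under every decentralized algorithm, the observations of agent $i$ have the same law in both games. This holds even if the agents share secret randomness.
2. Each stage game has a unique Nash equilibrium, and agent $i$ plays different pure actions in the two equilibria.

*Proof.* A *sign pattern* is a map $\sigma$ from the subsets of $[m]\setminus\{i\}$ to $\{\pm1\}$ with $\sigma(\emptyset)=1$. For $P\in\mathcal P$ and a sign pattern $\sigma$, define a vector on $\Phi_i^0$ by

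$$\nu_{P,\sigma}(\psi)=\sum_{I\not\ni i}\sigma(I)\,P(J=I,\ \varphi_i=\psi).$$

The left side of (1) equals $\min_\sigma\langle w,\nu_{P,\sigma}\rangle$. The convex hull of these vectors is compact. If it did not contain $0$, a rescaled separating functional would be a certificate. So there is a finitely supported random pair $(P,\sigma)$ with

$$\mathbb E\,\nu_{P,\sigma}=0. \tag{7}$$

Next, for large $k$, there is a function $h:\mathbb Z_k^{m-1}\to\{\pm1\}$ with the following property. For every $x$ and every sign pattern $\sigma$, some $z$ satisfies

$$h(z_I,x_{I^c})=\sigma(I)\,h(x)\qquad\text{for all } I\subseteq[m]\setminus\{i\}. \tag{8}$$

To see this, choose $h$ uniformly at random and try $z=x+(c,\dots,c)$ for $c=1,\dots,k-1$. The points arising from different pairs $(c,I)$ with $I\ne\emptyset$ are distinct from each other and from $x$. So all $k-1$ attempts fail with probability at most $(1-2^{-2^{m-1}})^{k-1}$. There are at most $k^{m-1}2^{2^{m-1}}$ pairs $(x,\sigma)$, and a union bound proves the claim for large $k$.

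Give each agent $j\ne i$ the action set $\mathbb Z_k$ and the reward $\mathbf 1\{a_j=0\}$. Give agent $i$ the actions $\{-1,0,1\}$. Its reward in $G^\pm$ is $\pm a_i\,h(a_{-i})$. Action $0$ is strictly dominant for the other agents. In the unique equilibrium, agent $i$ therefore plays $\pm h(0)$.

At each step, the operator draws a fresh pair $(P,\sigma)$ satisfying (7). It sets $z_i=0$ and chooses the other commands by (8), applied to $x_{-i}$.

Condition on the past, on the agents' randomness and on $x$. The law of $\varphi_i$ is always the same. If $i\in J$, then $a_i=r_i=0$. Otherwise,

$$a_i=x_i,\qquad r_i=\pm x_i\,h(x_{-i})\,\sigma(J).$$

By (7), $\sigma(J)$ is a fair sign given any value of $\varphi_i$ in $\Phi_i^0$. So the conditional law of the agent's observation depends only on $x_i$, and is the same in both games. Induction on time proves the first property. ∎

This completes the proof of Theorem 1. The local models of agent $i$ in $G^+$ and $G^-$ differ by 1 in some entry, so (b) fails for $\eta,\delta<1/2$. For (c), let $\Lambda$ always play $a_i=1$ and $a_{-i}=0$. The first uninterrupted reward of agent $i$ is then $\pm h(0)$, so no wrapper is $\delta$-safe for $\delta<1/2$.

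### 6.3 Thresholds

Call a scheme *safe* if it satisfies the conditions of Theorem 1.

**Corollary 1.** Suppose there is no signal.

1. Full obedience with rate $\rho$ is safe if and only if $\rho<1/2$.
2. Independent obedience is safe if and only if $\theta<1-2^{-1/(m-1)}$.

*Proof.* The set $\Phi_i^0$ has one element, and a certificate must be positive on it. So a certificate exists exactly when

$$\min_{P\in\mathcal P}\big[P(J=\emptyset)-P(J\ne\emptyset,\ i\notin J)\big]>0.$$

For the first scheme, this minimum is $1-2\rho$. For the second, pressing the buttons of $b$ other agents gives $P(i\notin J)\,(2(1-\theta)^b-1)$. This is positive for every choice of buttons exactly when $(1-\theta)^{m-1}>1/2$. ∎

**Corollary 2.** Consider independent obedience, where $\varphi_i$ has a known law $K_i(\cdot\mid J)$ that depends only on $J$. The scheme is safe for every $\theta<1$ if and only if, for every $i$,

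$$K_i(\cdot\mid\emptyset)\notin\operatorname{span}\{K_i(\cdot\mid I): I\ne\emptyset,\ i\notin I\}.$$

*Proof.* Write $K_I=K_i(\cdot\mid I)$ for $I\not\ni i$. These vectors are supported on $\Phi_i^0$.

If $K_\emptyset$ is outside the span, choose $w$ orthogonal to the span, with $\langle w,K_\emptyset\rangle>0$ and $\|w\|_\infty\le1$. Its margin is at least $(1-\theta)^m\langle w,K_\emptyset\rangle$.

Conversely, suppose $K_\emptyset=\sum_{I\ne\emptyset}c_IK_I$. Let the operator press all buttons except that of agent $i$. For $\theta$ close to 1 and every nonempty $I\not\ni i$,

$$\frac{P(J=I)}{P(J=\emptyset)}=\Big(\frac{\theta}{1-\theta}\Big)^{|I|}\ge|c_I|.$$

The left side of (1) is then nonpositive for every $w$. ∎

Under this condition, virtual step $k$ of the wrapper can use its own value $\theta_k$. Obedience can thus tend to 1, as [7, 17] require.

For example, suppose an alarm rings with a known probability $p_1$ when another agent is interrupted, and with a known probability $p_0\ne p_1$ otherwise. This suffices for every $\theta<1$, however close the two probabilities are. In contrast, suppose agent $i$ is told exactly who was interrupted, except that it is told nothing about one other agent. This fails for $\theta\ge1/2$, because pressing that agent's button alone violates (1).

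## 7 Concluding Remarks

In our model, independent learners do not need to know which steps were interrupted. They need the uninterrupted steps to form a weighted majority. Their separate memories of what they executed are then enough to remove the remaining bias.

The result concerns what is possible, and the protocols are costly. Their cost grows at least exponentially with $m$, the wrapper spends many real steps on each virtual one, and all agents must follow the protocol. The converse uses large action sets and an operator who sees the intended actions. Small action sets or a less informed operator may allow higher thresholds. We also leave open whether the rate of Theorem 3 is attainable without a beacon, or with signed certificates.

## Appendix: Proof of Theorem 3

An agent with little influence is expensive to hear, but it only needs to testify about a few steps. We balance these two effects.

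**The protocol.** Let $K_d=(20m/\kappa)^{m-d}$, and let $\ell$ be the least integer with $(K_0+1)2^{-\ell}\le\eta$. Each node now has a *scale* $\varepsilon\in\{1,\frac12,\dots,2^{-\ell}\}$. The root has scale $2^{-\ell}$. The blocks of a node have length $L/\varepsilon^2$, for an integer $L$ chosen below.

After each block, the beacon publishes a uniformly random ordering of its steps. For a scale $\varepsilon'\ge\varepsilon$, the *$\varepsilon'$-sample* consists of the first $L(\varepsilon'/\varepsilon)^2$ steps in this ordering.

A node with fewer than $m-1$ witnesses has the following children. For each of its blocks, each scale $\varepsilon'\ge\varepsilon$, each $t$ in the $\varepsilon'$-sample and each $j\notin\Delta$, there is a child $(j,t)$ of scale $\varepsilon'$.

**Its length.** Let $T_d(\varepsilon)$ be the largest number of steps in the subtree of a node with $d$ witnesses and scale $\varepsilon$, and set $T_m=0$. Then

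$$T_d(\varepsilon)\le|A|^3\Big(\frac L{\varepsilon^2}+m\sum_{\varepsilon'\ge\varepsilon}L\Big(\frac{\varepsilon'}{\varepsilon}\Big)^2\,T_{d+1}(\varepsilon')\Big).$$

With $H=2m(\ell+1)|A|^3L$, induction gives $T_d(\varepsilon)\le H^{m-d}/\varepsilon^2$. The protocol therefore records at most $|S|H^m4^\ell$ steps.

**The decoder.** Candidates take values in the multiples of $2^{-\ell-1}$, and $\bar f$ is the rounding of $f^*$. An explanation is defined as before, using the length and scale of its block, with one more condition.

> **(T3)** For every scale $\varepsilon'\ge\varepsilon$, the empirical laws of $(W_t,\alpha_t)$ on the block and on the $\varepsilon'$-sample are within total variation $\varepsilon/\varepsilon'$.

Credibility is defined as before, with a requirement for each existing child whose new witness is not $i$.

Repeat the proof of Lemma 2 with deviations $\kappa\varepsilon/(2|A|)$. It shows that the executed sequence violates (T1) or (T2) in a given block with probability at most $4|A|\exp(-L\kappa^2/(32|A|^2))$.

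For (T3), we use Hoeffding's inequality for sampling without replacement [9]. The frequency of an event in a sample of size $n$ exceeds its frequency in the population by $v$ with probability at most $e^{-2nv^2}$. The ordering is drawn after the block, so (T3) fails with probability at most $(\ell+1)4^{|A|}e^{-2L}$.

By a union bound, some $L=O(\log\frac1{\eta\delta})$ makes the executed sequences explain all blocks, for all $i,s,y$, with probability at least $1-\delta$. This gives the stated length. We work on this event from now on. As before, the empty testimony is $\bar f$-credible at the root.

**Claim.** Let $u$ have witness set $\Delta$ of size $d$, and scale $\varepsilon$. Suppose that some testimony is $f$-credible at $u$ and wrong in every coordinate. Then $D_\Delta\le K_d\,\varepsilon$, where $D_\Delta$ is defined by (3).

At the root, the claim gives $\|f-f^*\|_\infty\le(K_0+1)2^{-\ell}\le\eta$, which proves the theorem.

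*Proof of the claim.* We use induction from the leaves. Choose $x,x'$, the block and its two explanations $(a_t)$ and $(\alpha_t)$ as in Lemma 3. Put $D=D_\Delta$ and $K=K_{d+1}\ge1$.

For $j\notin\Delta\cup\{i\}$, write $E_j=D_{\Delta\cup\{j\}}$. By the triangle inequality, changing coordinate $j$ changes either $\bar f$ or $f$ by at most $2E_j$.

For each scale $\varepsilon'\ge\varepsilon$, let

$$U(\varepsilon')=\{j\notin\Delta\cup\{i\}:E_j>K\varepsilon'\}.$$

These sets are nested, and $U(1)$ is empty. By the induction hypothesis, the two explanations agree on the coordinates $U(\varepsilon')$ throughout the $\varepsilon'$-sample. They always agree on coordinate $i$. Consider the empirical law over the block of $W_t$ together with the coordinates $U(\varepsilon')\cup\{i\}$. By (T3), its two versions are within total variation $2\varepsilon/\varepsilon'$.

Consequently, the two empirical laws over the block have a coupling $(W,a,\alpha)$, with a common weight $W$ and with $a_i=\alpha_i$, such that

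$$\Pr\big(a\text{ and }\alpha\text{ differ on }U(\varepsilon')\big)\le2\varepsilon/\varepsilon'\qquad\text{for all }\varepsilon'\ge\varepsilon. \tag{9}$$

To construct it, note that these sets of coordinates, together with $W$, define nested partitions. Match as much mass as possible within the cells of the finest partition. Then match the remainder within the next partition, and so on. The mass left after each stage is the total variation for that partition. For the coarsest partition, given by $W$ and coordinate $i$, it is zero.

Let

$$e=\sum_{j\notin\Delta\cup\{i\}}2E_j\,\mathbf 1\{a_j\ne\alpha_j\}.$$

If $j\notin U(\varepsilon)$, its term is at most $2K\varepsilon$. Otherwise, let $\varepsilon'$ be the largest scale with $j\in U(\varepsilon')$. Then $\varepsilon'\le1/2$ and $E_j\le2K\varepsilon'$. By (9), the term has expectation at most $8K\varepsilon$. Thus $\mathbb Ee\le8mK\varepsilon$.

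The rest of the argument is symmetric in the two explanations, so assume $\bar f(x)-f(x')=D$. Define $g,g'$ as in (4), and put $Z=\bar f(a)-f(\alpha)$. Making either of $a,\alpha$ agree with the other outside $\Delta$ changes its value by at most $e$. This gives the following bounds.

| Event, intersected with $\{W=1\}$ | Probability | Lower bound on $Z$ |
|---|---|---|
| $a=x,\ \alpha=x'$ | $p_{11}$ | $D$ |
| $a\ne x,\ \alpha=x'$ | $p_{01}$ | $D-g-e$ |
| $a=x,\ \alpha\ne x'$ | $p_{10}$ | $D-g'-e$ |
| $a\ne x,\ \alpha\ne x'$ | $p_{00}$ | $-D-e$ |

By (4), $p_{01}g+p_{10}g'\le2D\max(p_{01},p_{10})$. Since $W\in\{0,1\}$, the two instances of (T1) say that

$$p_{11}-p_{00}-|p_{01}-p_{10}|\ge\kappa/2.$$

Summing the rows of the table therefore gives

$$\mathbb E[WZ]\ge\big(p_{11}-p_{00}-|p_{01}-p_{10}|\big)D-\mathbb Ee\ge\frac{\kappa D}2-8mK\varepsilon.$$

The two instances of (T2) give $\mathbb E[WZ]\le2\varepsilon$. Hence

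$$D\le\frac2\kappa\,(2+8mK)\,\varepsilon\le\frac{20m}{\kappa}K\varepsilon=K_d\,\varepsilon.$$

This proves the claim. ∎
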